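# The number of Newton systems needed to solve a linear program: a tight bound for deterministic black-box algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The infeasible interior-point algorithms of Kojima, Megiddo and Mizuno and of Mizuno solve Newton systems at points that need not be feasible. One may hope that a freer choice of the systems beats the classical bound $O(\sqrt n\ln(1/\epsilon))$. We consider all algorithms that access the real $m\times n$ constraint matrix only through matrix-vector products and Newton systems, each system having an arbitrary positive definite scaling matrix and one arbitrary right-hand side. For deterministic algorithms, we show that the worst-case number of accesses needed to reduce the duality gap of a given center by a factor $\epsilon\le 1/2$ has, up to an additive constant, the exact order $\min\{m,\,n-m,\,\sqrt n\ln(1/\epsilon)\}$. A lower bound of the same form holds for detecting infeasibility. We also show that, when $n/4\le m\le 3n/4$, randomized algorithms of this kind need $n^{\Omega(1)}$ accesses to halve the gap.

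**Key Words:** Linear Programming, Infeasible Interior-Point Algorithm, Newton System, Oracle Complexity, Lower Bound.

**Abbreviated Title:** Newton systems needed for LP.

## 1 Introduction

The bound of $O(\sqrt n\ln(1/\epsilon))$ Newton steps for linear programming goes back to Renegar [16], Kojima, Mizuno and Yoshise [5], and Monteiro and Adler [11]. Kojima, Megiddo and Mizuno [4] prove convergence of an algorithm that takes these steps from infeasible points. Mizuno [9] proves its polynomiality without assuming that the problems are feasible, and gives a variant with $O(n)$ iterations per digit of accuracy. Ye, Todd and Mizuno [20] recover $O(\sqrt n)$ by a self-dual embedding.

Several lower bounds are known. Todd and Ye [18] obtain the order $n^{1/3}$ for a class of long-step methods. Deza, Nematollahi and Terlaky [2] and Mut and Terlaky [12] come close to $\sqrt n$ for methods that follow the path of centers. Nesterov and Todd [15] obtain $\sqrt n\ln(1/\epsilon)$ for feasible primal-dual methods with short steps, and Allamigeon, Benchimol, Gaubert and Joswig [1] rule out strong polynomiality in a wide neighborhood. Each of these results restricts the positions of the iterates or the form of the steps. But the framework of [4, 9] shows that a Newton system can be used at any positive pair $(x,z)$. An algorithm might leave the feasible region, reweight the barrier, or optimize over all the directions it has computed. Lower bounds with no restriction on the iterates are known when only matrix-vector products are allowed (Nemirovski [13], Kornowski and Shamir [6]), but they do not cover solving a linear system.

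In this paper, we determine the order of the number of Newton systems that a deterministic algorithm needs when they are its only access to the constraint matrix. The classical bound is optimal, with no logarithmic loss, until it reaches $\min\{m,n-m\}$. In Section 4, we prove a weaker polynomial lower bound for randomized algorithms. So no algorithm of this kind has a worst-case bound polylogarithmic in $n$.

These are oracle bounds for real data in the sense of Nemirovski and Yudin [14]. They count solved systems, not factorizations or arithmetic operations, and they do not apply to algorithms that inspect the entries of the matrix.

## 2 Newton-system algorithms and their complexity

Let $A$ be a real $m\times n$ matrix of rank $m$, where $1\le m<n$. We study the pair

$$\text{(P)}\quad \text{Minimize } c^Tx\ \text{ subject to } Ax=b,\ x\ge0,$$

$$\text{(D)}\quad \text{Maximize } b^Ty\ \text{ subject to } A^Ty+z=c,\ z\ge0.$$

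We write $e$ for a vector of ones, $e_i$ for a unit coordinate vector, and $\bar u$ for the mean of the entries of $u$. At a point with $x>0$ and $z>0$, a primal-dual algorithm solves

$$A\Delta x=r_p,\qquad A^T\Delta y+\Delta z=r_d,\qquad Z\Delta x+X\Delta z=r_c, \tag{1}$$

where $X=\mathrm{diag}(x)$ and $Z=\mathrm{diag}(z)$. Eliminating $\Delta z$ gives

$$H\Delta x-A^T\Delta y=h,\qquad A\Delta x=r, \tag{2}$$

with $H=X^{-1}Z$, $h=X^{-1}r_c-r_d$ and $r=r_p$. We allow $H$ to be any symmetric positive definite matrix.

**A Newton-system algorithm**

**Step 1:** Read $m$, $n$, $b$ and $c$.

**Step 2:** By an arbitrary computation on all the information received so far, either stop with an output or choose $(H,h,r)$.

**Step 3:** Receive the exact solution $(\Delta x,\Delta y)$ of (2). Return to Step 2.

One execution of Step 3 is a *call*. A product of $A$ or $A^T$ with a vector is also allowed and counts as a call. All our matrices satisfy $AA^T=I$, so these products are special cases of (2): the call $(I,0,r)$ gives $\Delta x=A^Tr$, and $(I,h,0)$ gives $\Delta y=-Ah$. The algorithms of [4, 5, 9, 10, 11, 20] and Mehrotra's predictor-corrector algorithm [8] make a bounded number of calls per iteration.

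Let $\mathcal C(m,n)$ be the class of problems with

$$AA^T=I,\qquad b=Ae,\qquad c=e.$$

The point $(x,y,z)=(e,0,e)$ is then on the path of centers and has duality gap $n$. Any problem with a known center can be put in this form by scaling, row operations and a shift of $y$. A feasible solution with gap at most $\epsilon n$ gives an interval of length at most $\epsilon n$ containing the optimal value. We prove the lower bound for the easier task of finding such an interval.

The following results are proved in the next section. In them, $C_1$ and $C_2$ are positive absolute constants.

**Theorem 2.1** *Let $0<\epsilon\le1/2$ and $K=\min\{m,\ n-m,\ \sqrt n\ln(1/\epsilon)\}$.*

*(a) Suppose that, for every problem in $\mathcal C(m,n)$, a deterministic Newton-system algorithm returns an interval of length at most $\epsilon n$ containing the optimal value. Then it makes at least $C_1K-1$ calls on some problem in the class.*

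*(b) There is a deterministic Newton-system algorithm which, for every problem in $\mathcal C(m,n)$, returns a feasible $(x,y,z)$ with $x^Tz\le\epsilon n$ after at most $C_2K$ calls.*

Accepting an infeasible output, as the stopping criterion of [4, 9] does, is of no help.

**Corollary 2.2** *Let $0<\delta\le1/18$. The bound of Theorem 2.1(a) with $\epsilon=9\delta$ holds for every deterministic Newton-system algorithm which, for every problem in $\mathcal C(m,n)$, returns $(x,y,z)$ with*

$$x\ge0,\quad z\ge0,\quad x^Tz\le\delta n,\quad \|Ax-b\|\le\delta,\quad \|A^Ty+z-c\|\le\delta .$$

The next theorem concerns deciding whether $Ax=0$, $x\ge e$ has a solution.

**Theorem 2.3** *Let $R\ge2$. Consider the matrices with $AA^T=I$ that satisfy one of the mutually exclusive conditions*

*(i) $Ax=0$ for some $x\ge e$ with $e^Tx\le Rn$;*

*(ii) $A^Ty=z$ for some $y$ and some $z\ge e$ with $e^Tz\le Rn$.*

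*A deterministic algorithm that accesses $A$ only by calls and always decides which condition holds makes at least $C_1\min\{m,\ n-m,\ \sqrt n\ln R\}-1$ calls in the worst case.*

The method of Lee and Sidford [7] uses about $\sqrt m$ systems per digit, up to logarithmic factors, and estimates its weights with random right-hand sides. By Theorem 2.1, no deterministic algorithm in our model achieves such a bound when $m$ is much smaller than $n$.

## 3 Proofs of the Theorems

We build the problem while the algorithm runs, as in [13, 14]. As in [18], we use the fact that any primal and dual directions are consistent with some constraint matrix if they are mutually orthogonal. The main step shows that any call can be answered by giving up four coordinates. What remains is a problem of the same kind, whose data have grown by a factor $1+O(1/\sqrt n)$.

We first work with a subspace $\mathcal L\subset R^\nu$. A *query* is a strictly convex quadratic function $f(u)=\frac12u^THu-h^Tu+\text{const}$, and its *answer* is the minimizer of $f$ on $\mathcal L$. The answer is characterized by

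$$u\in\mathcal L,\qquad h-Hu\in\mathcal L^\perp. \tag{3}$$

A *procedure* chooses each query as a function of the earlier answers.

**Lemma 3.1** *Let $J$ be a known injective linear map, and let $\mathcal M$ be a known subspace that meets the range of $J$ only in $0$. Then a query to $\mathcal M+J\mathcal L$ can be answered by one query to $\mathcal L$.*

**Proof:** The function $f(w+Ju)$ is strictly convex in $(w,u)$ for $w\in\mathcal M$. So $\min_{w\in\mathcal M}f(w+Ju)$ is a query in $u$, and its answer determines the minimizing $w$. □

The next lemma gives an answer in which both the primal and the dual vector have large entries of both signs.

**Lemma 3.2** *Let $H$ be symmetric positive definite, let $h\ne0$, and let $G$ be a set of at least $400$ indices. There are nonzero vectors $u,v$ and distinct indices $i_1,i_2,j_1,j_2\in G$ such that*

$$Hu+v=h,\quad u^Tv=0,\quad \min\{u_{i_1},-u_{i_2}\}\ge\frac{\|u\|}{24},\quad \min\{v_{j_1},-v_{j_2}\}\ge\frac{\|v\|}{24}.$$

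**Proof:** For $t>0$, put $P=(I+tH)^{-1}$ and $r=tPh\ne0$. Each $P_{ii}$ decreases continuously from $1$ to $0$ as $t$ increases. Fix $t$ at a median, over $i\in G$, of the values at which $P_{ii}=1/2$. Then at least $200$ indices of $G$ have $P_{ii}\ge1/2$, and at least $200$ have $P_{ii}\le1/2$.

Since $P^2\preceq P$, we have $\sum_{j\ne i}P_{ij}^2\le P_{ii}-P_{ii}^2\le1/4$. So each row has at most $35$ off-diagonal entries exceeding $1/12$ in absolute value. Also, at most $63$ indices have $|r_i|>\|r\|/8$. As $63+3\cdot36<200$, we can successively choose distinct $i_1,i_2,j_1,j_2\in G$ such that

- the diagonal of $P$ is at least $1/2$ at $i_1,i_2$ and at most $1/2$ at $j_1,j_2$;
- $|r_i|\le\|r\|/8$ and $|P_{ij}|\le1/12$ for distinct $i,j$ among the four.

Let $\omega=e_{i_1}-e_{i_2}+e_{j_1}-e_{j_2}$, and define

$$u=r+\lambda P\omega,\qquad tv=r-\lambda(I-P)\omega .$$

From $tHP=I-P$, we get $Hu+v=h$ for every $\lambda$. Moreover

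$$t\,u^Tv=\|r\|^2+\lambda\,r^T(2P-I)\omega-\lambda^2\,\omega^TP(I-P)\omega,$$

where $0<\omega^TP(I-P)\omega\le1$. This quadratic has two real roots whose product is at most $-\|r\|^2$. Take a root with $|\lambda|\ge\|r\|$. Then $\|u\|\le3|\lambda|$, $\|tv\|\le3|\lambda|$, and

$$u_{i_1}/\lambda\ge\tfrac12-\tfrac3{12}-\tfrac18=\tfrac18 .$$

In the same way, $u_{i_2}/\lambda\le-\frac18$, $tv_{j_1}/\lambda\le-\frac18$ and $tv_{j_2}/\lambda\ge\frac18$. The lemma follows after exchanging the indices within a pair where necessary. □

**Lemma 3.3** *There is an absolute constant $\nu_0$ with the following property. Let $k\ge0$, $\nu-4k\ge\nu_0$ and $2k<\ell<\nu-2k$, and let $a,d\in R^\nu$ be positive vectors. For every procedure with at most $k$ queries, there are $\ell$-dimensional subspaces $\mathcal L^+,\mathcal L^-$ that give it the same answers, and vectors $p\in\mathcal L^+$, $q\in(\mathcal L^-)^\perp$ such that*

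$$p\ge d,\qquad q\ge a,\qquad \max\{a^Tp,\ d^Tq\}\le\|a\|\|d\|\exp\left(\frac{768k}{\sqrt{\nu-4k}}\right).$$

**Proof:** We use induction on $k$. For $k=0$, take $p=d$, $q=a$, and any $\ell$-dimensional subspaces with $d\in\mathcal L^+$ and $a\perp\mathcal L^-$.

Let $k\ge1$. We may assume that exactly $k$ queries are made. The set $G=\{i: a_i\le4\bar a,\ d_i\le4\bar d\}$ has at least $\nu/2$ elements, and we require $\nu_0\ge800$. Apply Lemma 3.2 to $G$ and the first query. (If $h=0$, the answer is $0$ for every subspace, and we apply the lemma with any nonzero $h$.) By (3), all subspaces with $u\in\mathcal L$ and $v\in\mathcal L^\perp$ give the same first answer. We now construct a family of them.

Rescale $u$ and $v$ to unit length. Let $N=\{i_1,i_2\}$ and $B=\{j_1,j_2\}$, let $F$ be the set of the other indices, and order the coordinates as $(N,B,F)$. Let $u_F^+,u_F^-\ge0$ be the positive and negative parts of $u_F$. Define the two-column matrices

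$$S=\left(\frac{u_F^-+e/\sqrt\nu}{|u_{i_1}|},\ \frac{u_F^++e/\sqrt\nu}{|u_{i_2}|}\right),\qquad T=\left(\frac{v_F^-+e/\sqrt\nu}{|v_{j_1}|},\ \frac{v_F^++e/\sqrt\nu}{|v_{j_2}|}\right).$$

Then $Su_N=-u_F$ and $Tv_B=-v_F$. Every entry of $S$ and $T$ is at least $1/\sqrt\nu$, and every column has norm at most $48$.

Put $g=S^Tv_F-v_N$. From $u^Tv=0$ we get $g^Tu_N=v_B^Tu_B$. Hence the $2\times2$ matrices

$$U=\frac{u_Bu_N^T}{\|u_N\|^2}+\frac{v_Bg^T}{\|v_B\|^2}\left(I-\frac{u_Nu_N^T}{\|u_N\|^2}\right),\qquad V=-U^T-S^TT \tag{4}$$

satisfy $Uu_N=u_B$, $U^Tv_B=g$ and $Vv_B=v_N$. Since $\|u_N\|,\|v_B\|\ge1/24$, their entries are bounded in absolute value by an absolute constant $\kappa$.

For a subspace $\mathcal L'\subset R^F$ of dimension $\ell-2$, define

$$\mathcal L=\{(\alpha,\ U\alpha+T^T\xi,\ \xi-S\alpha):\ \alpha\in R^2,\ \xi\in\mathcal L'\}. \tag{5}$$

This subspace has dimension $\ell$, and

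$$\mathcal L^\perp=\{(V\beta+S^T\zeta,\ \beta,\ \zeta-T\beta):\ \beta\in R^2,\ \zeta\in(\mathcal L')^\perp\}. \tag{6}$$

Indeed, the dimensions add up to $\nu$, and the inner product of the two displayed vectors is $\alpha^T(V+U^T+S^TT)\beta+\xi^T\zeta=0$.

Taking $(\alpha,\xi)=(u_N,0)$ and $(\beta,\zeta)=(v_B,0)$ shows that $u\in\mathcal L$ and $v\in\mathcal L^\perp$. So the first answer does not depend on $\mathcal L'$. By Lemma 3.1, the remaining queries form a procedure with $k-1$ queries to $\mathcal L'$. Apply the induction hypothesis to it, with parameters $(\nu-4,k-1,\ell-2)$ and the vectors

$$a'=a_F+Ta_B,\qquad d'=d_F+Sd_N .$$

We obtain two subspaces of $R^F$ and vectors $p'\ge d'$, $q'\ge a'$. Let $\mathcal L^+$ and $\mathcal L^-$ be the corresponding subspaces (5). They give the same $k$ answers. By (5) and (6),

$$p=(d_N,\ Ud_N+T^Tp',\ p'-Sd_N)\in\mathcal L^+,$$

$$q=(Va_B+S^Tq',\ a_B,\ q'-Ta_B)\in(\mathcal L^-)^\perp .$$

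We also require $\sqrt{\nu_0}\ge8(1+2\kappa)$. Since $N\cup B\subset G$, every entry of $S^Ta_F$ is at least $(\nu-16)\bar a/\sqrt\nu\ge4(1+2\kappa)\bar a$. The same holds for $T^Td_F$ with $\bar d$. Therefore

$$S^Ta_F\ge a_N-Va_B,\qquad T^Td_F\ge d_B-Ud_N,$$

$$S^Ta_F\ge a_N+U^Ta_B,\qquad T^Td_F\ge d_B+V^Td_N.$$

The first two inequalities, with $q'\ge a'\ge a_F$ and $p'\ge d'\ge d_F$, give $q\ge a$ and $p\ge d$. The last two give

$$a^Tp=(a')^Tp'+(a_N+U^Ta_B-S^Ta_F)^Td_N\le(a')^Tp',$$

$$d^Tq=(d')^Tq'+(d_B+V^Td_N-T^Td_F)^Ta_B\le(d')^Tq'.$$

Finally, $\|a'\|\le\|a\|+2\cdot48\cdot4\bar a\le(1+384/\sqrt\nu)\|a\|$, and likewise for $d'$. This completes the induction. □

Next we pass from subspaces to matrices, fixing an isometry only as far as it is used (compare [13]). We regard $b=Ae$ as the result of one additional call, so that the algorithm has no other input depending on $A$.

**Lemma 3.4** *Let $J:R^\nu\to R^n$ and $\mathcal M$ be as in Lemma 3.1, with $\dim\mathcal M=n-m-\ell$ and $m-(\nu-\ell)\ge2k$. For every deterministic algorithm with at most $k$ calls, there is a procedure with at most $k$ queries which, on any $\ell$-dimensional $\mathcal L\subset R^\nu$, reproduces the run of the algorithm on some matrix $A$ with $AA^T=I$ and $\ker A=\mathcal M+J\mathcal L$.*

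**Proof:** Put $\mathcal K=\mathcal M+J\mathcal L$. The known subspace $\mathcal Z=(\mathcal M+JR^\nu)^\perp$ lies in $\mathcal K^\perp$ and has dimension at least $2k$. We maintain a linear isometry $\iota$ from a subspace $\mathcal D\subset R^m$ into $\mathcal K^\perp$, starting from $\mathcal D=\{0\}$. A call $(H,h,r)$ is processed as follows, with all choices made by fixed rules.

1. If $r\notin\mathcal D$, extend $\iota$ by sending the normalized component of $r$ orthogonal to $\mathcal D$ to a unit vector of $\mathcal Z$ orthogonal to $\iota(\mathcal D)$.
2. With one query, find the minimizer $\Delta x$ of $\frac12x^THx-h^Tx$ on $\iota(r)+\mathcal K$. Then $w=H\Delta x-h\in\mathcal K^\perp$.
3. If $w\notin\iota(\mathcal D)$, extend $\iota$ by sending a unit vector of $\mathcal D^\perp$ to the normalized component of $w$ orthogonal to $\iota(\mathcal D)$. Return $\Delta x$ and $\Delta y=\iota^{-1}(w)$.

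Operation 1 is possible because $\dim\mathcal D<2k$ at that time. At the end, extend $\iota$ to an isometry of $R^m$ onto $\mathcal K^\perp$, and let $A^T$ be its matrix. Every returned pair solves (2) for this $A$. □

**Proof of Theorem 2.1:** Suppose that the algorithm makes at most $k-1$ calls, or $k$ including the call for $b$. By taking $C_1$ small, we may assume that $n\ge10\nu_0$ and $1\le k\le\min\{m,n-m\}/20$. Put

$$\nu=\lfloor n/4\rfloor,\qquad \ell=\lceil\nu(n-m)/n\rceil .$$

Then $\nu\ge n/5$, and

$$\nu-4k\ge n/10,\qquad 2k<\ell\le n-m,\qquad 2k<\nu-\ell\le m/4 .$$

Write $R^n=R^\nu\times R^{n-\nu}$. Let $\mathcal M$ be a subspace of $\{(0,\xi):e^T\xi=0\}$ of dimension $n-m-\ell$. It exists because $\nu-\ell\le m-1$. Let

$$Ju=(u-\bar ue,\ -\bar ue).$$

This choice gives a Phase I problem of Karmarkar's type [3], with the artificial variable repeated. The assumptions of Lemma 3.4 hold. Apply Lemma 3.3 with $a=d=e$ to the resulting procedure. We obtain matrices $A^+,A^-$ on which the algorithm has the same run, with $\ker A^\pm=\mathcal M+J\mathcal L^\pm$, and vectors

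$$e\le p\in\mathcal L^+,\qquad e\le q\in(\mathcal L^-)^\perp,\qquad \max\{\bar p,\bar q\}\le R_k:=\exp(2500k/\sqrt n). \tag{7}$$

For $A^+$, the point $e+J(p/\bar p)=(p/\bar p,0)$ is feasible. So the optimal value is at most $\nu$.

For $A^-$, every feasible point has the form $x=(u+\theta e,\ \theta e+\xi)$ with $u\in\mathcal L^-$, $\theta=1-\bar u$ and $e^T\xi=0$. Its first block is nonnegative and has sum $\nu$. Thus

$$\theta\nu\bar q=q^T(u+\theta e)\ge\nu,\qquad e^Tx=\nu+(n-\nu)\theta\ge\nu+\frac{3n}{4R_k}.$$

The returned interval contains both optimal values, so $R_k\ge3/(4\epsilon)\ge\epsilon^{-1/2}$. Hence $k\ge\sqrt n\ln(1/\epsilon)/5000$, which proves (a).

For (b), we use the best of three algorithms. Started at a feasible center, the predictor-corrector algorithm of Mizuno, Todd and Ye [10] keeps feasibility, solves two systems (1) per iteration, and multiplies the gap by $1-\Omega(1/\sqrt n)$ in each iteration. This takes $O(\sqrt n\ln(1/\epsilon))$ calls. The second algorithm reads $A$ with the $m$ calls $A^Te_i$.

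The third maintains a subspace $\mathcal U\subset\ker A$, initially $\{0\}$. By duality, there are complementary nonnegative vectors $x\in e+\mathcal U$ and $z\in e+\mathcal U^\perp$, and finding them needs no call. The call $(I,z-e,0)$ returns the projection $\Delta x$ of $z-e$ on $\ker A$. If $\Delta x=0$, then $(x,\Delta y,z)$ is optimal. Otherwise $\Delta x$ is orthogonal to $\mathcal U$, and we add it to $\mathcal U$. This takes at most $n-m+1$ calls. □

**Proof of Corollary 2.2:** Put $r=A^T(Ax-b)$ and $r'=A^Ty+z-e$. Their entries are at most $\delta$ in absolute value. We argue as in Lemma 3.3 of [9]. From $(x-e-r)^T(z-e-r')=0$, we have

$$(1-\delta)(e^Tx+e^Tz)\le\delta n+(1+\delta)^2n,$$

so $e^Tx+e^Tz\le(1+5\delta)n$. The vector $(x-r+\delta e)/(1+\delta)$ is primal feasible, and $\tilde z=(z-r'+\delta e)/(1+\delta)$ is a feasible dual slack with objective value $n-e^T\tilde z$. Hence the optimal value lies in $[\,n-e^Tz-2\delta n,\ e^Tx+2\delta n\,]$, an interval of length at most $9\delta n$. □

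**Proof of Theorem 2.3:** Suppose that at most $k-1$ calls suffice, and cut the algorithm off after that many calls on all other matrices. Repeat the construction leading to (7) with $Ju=(u,\bar ue)$. Then

$$x=(p,\ \bar pe)\in\ker A^+,\qquad z=\left(e+\tfrac n\nu(q-e),\ e\right)\in(\ker A^-)^\perp .$$

Both vectors are at least $e$, and their sums are $n\bar p$ and $n\bar q$. If $R_k\le R$, then $A^+$ satisfies (i) and $A^-$ satisfies (ii), so the algorithm errs on one of them. Hence $k>\sqrt n\ln R/2500$. □

## 4 A polynomial lower bound for randomized algorithms

The problems of Section 3 depend on the calls that are made, so that proof does not apply to randomized algorithms. In this section, we use a fixed distribution of problems. It hides a chain of indices, only a bounded number of which can be discovered by each query. Hidden chains are used for first-order methods by Woodworth and Srebro [19], and planted rank-one terms are used for matrix-vector queries by Simchowitz, El Alaoui and Recht [17]. The additional difficulty here is that solving a linear system introduces a determinant into the conditional law of the matrix.

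All algorithms and procedures in this section are Borel measurable.

**Theorem 4.1** *Let $n$ be sufficiently large and $n/4\le m\le3n/4$. No randomized Newton-system algorithm with at most $n^{1/53}$ calls returns, with probability at least $2/3$ on every problem in $\mathcal C(m,n)$, an interval of length at most $n/2$ containing the optimal value.*

We have not optimized the exponent, and we do not determine whether it can be raised to $1/2$.

Let $k=\lfloor n^{1/52}\rfloor$ and $s=k^{50}$. For $s\times s$ matrices $E_1,\dots,E_{2k}$, put

$$\mathcal L=\{(\xi_j,w_j)_{j=1}^{2k}:\ w_j=E_j\xi_j\text{ for all }j\}.$$

Let $i_1=1$, and let $i_2,\dots,i_{2k+1}$ be uniform in $\{1,\dots,s\}$. Let the matrices $G_j$ and the vectors $\zeta_j$ have standard normal entries. All these variables are independent. Define

$$a_j=k^3e_{i_{j+1}}+k^{-9}\zeta_j\quad(j\text{ odd}),\qquad a_j=k^3e_{i_{j+1}}\quad(j\text{ even}).$$

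For $0\le j\le2k$, let $\pi_j$ be the joint law of the indices and the matrices

$$E_l=G_l+a_le_{i_l}^T\quad(l\le j),\qquad E_l=G_l\quad(l>j).$$

Fix a deterministic procedure with $k$ queries. We will show that it cannot distinguish $\pi_{2k-1}$ from $\pi_{2k}$. If $(g_j,\eta_j)_j$ denotes the gradient of a query at $(\xi_j,w_j)_j$, then (3) becomes

$$w_j=E_j\xi_j,\qquad g_j=-E_j^T\eta_j\qquad(1\le j\le2k). \tag{8}$$

Let $\mathcal X_j$, $\mathcal Y_j$ and $\mathcal G_j$ be the spans of the vectors $\xi_j$, $\eta_j$ and $g_j$, respectively, over the first $\lfloor j/2\rfloor$ answers. We write $P_{\mathcal S}$ for the orthogonal projection on a subspace $\mathcal S$.

**Lemma 4.2** *Fix $j$, the matrices $E_l$ with $l\ne j$, and vectors $a,d\in R^s$. The map*

$$\Theta_\lambda(E_j)=E_j+\lambda(I-P_{\mathcal Y_j})\,ad^T(I-P_{\mathcal X_j})$$

*does not change the first $\lfloor j/2\rfloor$ answers. There is a positive polynomial $\phi$ of degree at most $2k$, depending on $E_j$, such that $\phi(0)=1$ and*

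$$\int\Psi(E_j)\,dE_j=\int\Psi(\Theta_\lambda(E_j))\,\phi(\lambda)\,dE_j \tag{9}$$

*for every $\lambda$ and every nonnegative measurable $\Psi$.*

**Proof:** By (8), the matrices giving the same answers as $E_j$ form the affine space

$$\{E_j+W:\ W\mathcal X_j=0,\ W^T\mathcal Y_j=0\}. \tag{10}$$

The map $\Theta_\lambda$ is a translation of this space by a matrix of rank at most one. It remains to decompose Lebesgue measure over these spaces.

First consider one query $(H,h)$ to the graph of a rectangular matrix $E$. Let $u=(\xi,w)$ be its answer and $Hu-h=(g,\eta)$. If $h=0$, the answer is constant and nothing is decomposed. Let $h\ne0$. Then $u$ lies on the ellipsoid $\Sigma=\{u:u^T(Hu-h)=0\}$. Also $\xi\ne0$ and $\eta\ne0$ for almost every $E$: the equation $\xi=0$ makes $h$ orthogonal to the graph, and $\eta=0$ puts $H^{-1}h$ in the graph.

Put $Q=\binom IE$ and $D(E)=\det(Q^THQ)$. Differentiating (8) gives

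$$\Lambda_E\,du=(dE\,\xi,\ -dE^T\eta),\qquad\text{where}\quad \Lambda_E\,du=(dw-E\,d\xi,\ Q^TH\,du).$$

Substituting $dw-E\,d\xi$ for $dw$ as a variable shows that $|\det\Lambda_E|=D(E)$. The map $dE\mapsto(dE\,\xi,-dE^T\eta)$ depends only on $u$. It is onto the hyperplane orthogonal to $(\eta,\xi)$, by the formula used for $U$ in (4). Moreover $\Lambda_E^T(\eta,\xi)=2Hu-h$, which is normal to $\Sigma$ and depends only on $u$.

So $\Lambda_E$ maps the tangent space of $\Sigma$ onto that hyperplane, with absolute determinant $D(E)$ times a positive function of $u$. The normal Jacobian of $E\mapsto u$ is therefore $1/D(E)$ times a positive function of $u$. By the coarea formula, Lebesgue measure is a mixture of measures on the level sets, each with density $D$. By the Cauchy–Binet formula, $D$ is a positive polynomial of degree at most two on each line with a rank-one direction.

Now suppose that some answers have been given. Their level set has the form (10), so it can be written as $E_j=E^0+Q_2E'Q_1^T$, where $Q_1,Q_2$ have orthonormal columns and $E'$ is free. The graph of $E_j$ is the direct sum of a fixed subspace and the image of the graph of $E'$ under

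$$(\xi',w')\mapsto(Q_1\xi',\ E^0Q_1\xi'+Q_2w').$$

By Lemma 3.1, the next query is equivalent to a query to the graph of $E'$, and the preceding argument applies again.

By induction, Lebesgue measure is a mixture of measures on the spaces (10), with densities $D^*$ that are products of at most $k$ such determinants. Translating within each space gives (9) with $\phi(\lambda)=D^*(\Theta_\lambda(E_j))/D^*(E_j)$. □

Let $\theta_j=k^{-23}$ for odd $j$ and $\theta_j=3k^{-10}$ for even $j$. Let $\delta_j$ be the probability under $\pi_{j-1}$ that the condition

$$\|P_{\mathcal X_j}e_{i_j}\|\le\theta_j\quad\text{and}\quad\|P_{\mathcal G_j}e_{i_j}\|\le\theta_j \tag{11}$$

fails. Let $\pi_j'$ be the law obtained from $\pi_{j-1}$ by replacing $E_j=G_j$ with $\Theta_1(G_j)$, where $a=a_j$ and $d=e_{i_j}$.

**Lemma 4.3** *The total variation distance between $\pi_j$ and $\pi'_j$ is at most $\delta_j+O(k^{-2})$.*

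**Proof:** We work under $\pi_{j-1}$ and omit the subscript $j$. The matrix $G$ is independent of $a$, the indices and the other matrices. Put

$$W=ad^T-(I-P_{\mathcal Y})ad^T(I-P_{\mathcal X}),\qquad \varrho(\lambda)=\exp\left(\lambda\langle W,G\rangle-\tfrac12\lambda^2\|W\|_F^2\right)\phi(\lambda).$$

Since $\Theta_\lambda(G)-\lambda ad^T=G-\lambda W$, formula (9) shows that $\varrho(\lambda)$ is the ratio of the conditional density of $G+\lambda ad^T$ to that of $\Theta_\lambda(G)$, evaluated at $\Theta_\lambda(G)$. So $\mathbb E\varrho(\lambda)=1$, and the distance in the lemma is at most $\mathbb E(1-\varrho(1))^+$.

The vector $a$ is independent of $d$ and of all the matrices. It satisfies $\mathbb E\,aa^T=(\alpha^2/s)I$, where $\alpha^2=k^6+k^{32}$ for odd $j$ and $\alpha^2=k^6$ for even $j$. In both cases $\alpha\theta=O(k^{-7})$ and $k/s\le\theta^2$. We have

$$\|W\|_F^2\le\|a\|^2\|P_{\mathcal X}d\|^2+\|P_{\mathcal Y}a\|^2,$$

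$$\langle W,G\rangle=a^T\big((I-P_{\mathcal Y})GP_{\mathcal X}d+P_{\mathcal Y}GP_{\mathcal G}d\big),$$

where the second formula uses $G^T\mathcal Y=\mathcal G$. When (11) holds, the mean of $\|W\|_F^2+\langle W,G\rangle^2$ over $a$ is thus at most $2\alpha^2\theta^2(1+\|G\|^2/s)$. The spectral norm of a standard normal matrix satisfies $\mathbb E\|G\|^2=O(s)$. By Markov's inequality, the event

$$\mathcal E=\{\|W\|_F\le k^{-6},\ |\langle W,G\rangle|\le k^{-6}\}$$

fails with probability at most $\delta_j+O(k^{-2})$.

On $\mathcal E$, the exponential factor in $\varrho(\lambda)$ is at least $\exp(-3/2)$ for $|\lambda|\le k^6$, and at least $1-2k^{-6}$ for $\lambda=1$. Let $\bar\phi$ be the mean of $\phi$ on $[-k^6,k^6]$. From $\mathbb E\varrho(\lambda)=1$, we get $\mathbb E[\bar\phi\,1_{\mathcal E}]=O(1)$.

Expand $\phi(k^6t)$ in the Legendre polynomials $L_i(t)$, $0\le i\le2k$. On $[-1,1]$ they satisfy $|L_i|\le1$ and $|L_i'|\le i(i+1)/2$. Since $\phi>0$, the $i$th coefficient is at most $(2i+1)\bar\phi$ in absolute value. Hence $|\phi(1)-1|=O(k^4)\,k^{-6}\bar\phi$. It follows that $\mathbb E[(1-\varrho(1))^+1_{\mathcal E}]=O(k^{-2})$. □

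**Lemma 4.4** *The laws of the $k$ answers under $\pi_{2k-1}$ and $\pi_{2k}$ have total variation distance $O(1/k)$.*

**Proof:** We claim that, for $j<2k$, condition (11) with index $j+1$ fails with probability $O(k^{-2})$ under $\pi'_j$. Write $i=i_{j+1}$. If a subspace $\mathcal S$ of dimension at most $k+2$ is independent of $i$, then $\mathbb E\|P_{\mathcal S}e_i\|^2\le(k+2)/s$, and so

$$\Pr\{\|P_{\mathcal S}e_i\|>k^{-23}\}=O(k^{-3}). \tag{12}$$

Under $\pi'_j$, the first $\lfloor j/2\rfloor$ answers are those given before the replacement, so they are independent of $(i,\zeta_j)$. For even $j$, they determine $\mathcal X_{j+1}$ and $\mathcal G_{j+1}$, and (12) proves the claim.

For odd $j$, there is one more answer. Condition on the matrices before the replacement and on $i_j$, which fixes the next query. Put $\tilde a=(I-P_{\mathcal Y_j})a_j$ and $\tilde d=(I-P_{\mathcal X_j})e_{i_j}$. The replacement changes only the $j$th pair of equations in (8), which becomes

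$$w_j-G_j\xi_j=(\tilde d^T\xi_j)\tilde a,\qquad g_j+G_j^T\eta_j=-(\tilde a^T\eta_j)\tilde d .$$

The linear system formed by the left-hand sides and the other equations is fixed and nonsingular. So the answer has the form $u^0+\beta_1u^1+\beta_2M_0a_j$, with fixed $u^0,u^1,M_0$ and scalars $\beta_1,\beta_2$ that may depend on $a_j$. Its gradient has the same form. Therefore each of $\mathcal X_{j+1}$ and $\mathcal G_{j+1}$ lies in a space

$$\mathcal S+\mathrm{span}(Ma_j),$$

where $\mathcal S$ and $M$ are fixed, $\dim\mathcal S\le k+1$, and the range of $M$ is orthogonal to $\mathcal S$.

If $M=0$, we use (12). Otherwise normalize $\|M\|_F=1$. By Markov's inequality, $\|Me_i\|\le k^{-24}$ with probability at least $1-k^{-2}$. If $\sigma_l$ are the singular values of $M$, then

$$\mathbb E\exp(-k^4\|M\zeta_j\|^2)=\prod_l(1+2k^4\sigma_l^2)^{-1/2}\le k^{-2},$$

so $\|M\zeta_j\|\ge k^{-2}$ with probability $1-O(k^{-2})$. On these two events, the unit vectors along $Ma_j=k^3Me_i+k^{-9}M\zeta_j$ and along $M\zeta_j$ differ by at most $2k^{-10}$. Applying (12) to $\mathcal S+\mathrm{span}(M\zeta_j)$ bounds the projection of $e_i$ by $k^{-23}+2k^{-10}\le\theta_{j+1}$. This proves the claim.

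The claim and Lemma 4.3 give $\delta_{j+1}\le\delta_j+O(k^{-2})$. Since $\delta_1=0$, we have $\delta_{2k}=O(1/k)$. By Lemma 4.3 again, $\pi_{2k}$ is within $O(1/k)$ of $\pi'_{2k}$. The $k$ answers have the same law under $\pi'_{2k}$ as under $\pi_{2k-1}$. □

**Proof of Theorem 4.1:** Put $n'=n-8ks\ge0.9n$ and $\xi_{2k+1}=0$. Define an injective linear map $J$ into $R^n$ as follows. For each $j\le 2k$, the image of $(\xi_j,w_j)_j$ has the four blocks of length $s$

$$s\xi_j,\qquad -(e^T\xi_j)e,\qquad (k^3\xi_{j+1}-w_j)/k,\qquad -(k^3\xi_{j+1}-w_j)/k .$$

Its last block, of length $n'$, is $-(\xi_1)_1e$. Let $\mathcal M$ be a subspace of dimension $n-m-2ks$ whose vectors are supported on the last block and have sum zero. Let $A^T$ be a uniformly distributed isometry of $R^m$ onto $\mathcal K^\perp$, where $\mathcal K=\mathcal M+J\mathcal L$.

For the corresponding problem in $\mathcal C(m,n)$, the objective is $n-n'(\xi_1)_1$. Nonnegativity of the blocks of length $s$ means

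$$\xi_j\ge-e/s,\qquad e^T\xi_j\le1,\qquad \|k^3\xi_{j+1}-E_j\xi_j\|_\infty\le k .$$

In particular, $\|\xi_j\|_1\le3$. With probability $1-o(1)$, all entries of all the matrices $E_j$ are at most $k$ in absolute value once the planted terms $k^3e_{i_{j+1}}e_{i_j}^T$ are removed. We restrict attention to this event.

Under $\pi_{2k-1}$, the choice $\xi_j=e_{i_j}$ for $j\le2k$ is feasible. So the optimal value is at most $n/10$. Under $\pi_{2k}$, every feasible point satisfies

$$k^3(\xi_{j+1})_{i_{j+1}}\ge k^3(\xi_j)_{i_j}-4k\qquad(1\le j\le2k).$$

Summing gives $(\xi_1)_1\le8/k$, so the optimal value is at least $9n/10$. No interval of length at most $n/2$ is correct in both cases. An algorithm as in the theorem would therefore have output laws at total variation distance at least $1/3-o(1)$.

We simulate it as in Lemma 3.4, with random extensions of $\iota$. In operation 1, project a standard normal vector on $\mathcal K^\perp$ by one query, remove its component in $\iota(\mathcal D)$, and use the normalized result. In operation 3, choose the unit vector of $\mathcal D^\perp$ uniformly. Given $\mathcal K$ and its previous forward and inverse evaluations, a uniform isometry is still uniform between the unused orthogonal complements. So this simulation has exactly the law of the real run.

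Including the call for $b$, it makes at most $2(n^{1/53}+1)\le k$ queries to $\mathcal L$. Fixing all random choices of the algorithm and the simulation gives a deterministic procedure. Averaging Lemma 4.4 over these choices shows that the two output laws have distance $O(1/k)$, a contradiction. □

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 140–178.

[2] A. Deza, E. Nematollahi and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," *Mathematical Programming* 113 (2008) 1–14.

[3] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica* 4 (1984) 373–395.

[4] M. Kojima, N. Megiddo and S. Mizuno, "A primal-dual infeasible-interior-point algorithm for linear programming," *Mathematical Programming* 61 (1993) 263–280.

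[5] M. Kojima, S. Mizuno and A. Yoshise, "A polynomial-time algorithm for a class of linear complementarity problems," *Mathematical Programming* 44 (1989) 1–26.

[6] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria," *Conference on Learning Theory* (2025).

[7] Y. T. Lee and A. Sidford, "Solving linear programs with sqrt(rank) linear system solves," arXiv:1910.08033 (2019).

[8] S. Mehrotra, "On the implementation of a primal-dual interior point method," *SIAM Journal on Optimization* 2 (1992) 575–601.

[9] S. Mizuno, "Polynomiality of the Kojima-Megiddo-Mizuno infeasible interior point algorithm for linear programming," Technical Report No. 1006, School of Operations Research and Industrial Engineering, Cornell University (Ithaca, NY, 1992).

[10] S. Mizuno, M. J. Todd and Y. Ye, "On adaptive-step primal-dual interior-point algorithms for linear programming," *Mathematics of Operations Research* 18 (1993) 964–981.

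[11] R. D. C. Monteiro and I. Adler, "Interior path following primal-dual algorithms. Part I: linear programming," *Mathematical Programming* 44 (1989) 27–41.

[12] M. Mut and T. Terlaky, "A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee-Minty cubes," Technical Report, Lehigh University (Bethlehem, PA, 2014).

[13] A. S. Nemirovski, "Information-based complexity of linear operator equations," *Journal of Complexity* 8 (1992) 153–175.

[14] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

[15] Yu. E. Nesterov and M. J. Todd, "On the Riemannian geometry defined by self-concordant barriers and interior-point methods," *Foundations of Computational Mathematics* 2 (2002) 333–361.

[16] J. Renegar, "A polynomial-time algorithm, based on Newton's method, for linear programming," *Mathematical Programming* 40 (1988) 59–93.

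[17] M. Simchowitz, A. El Alaoui and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *ACM Symposium on Theory of Computing* (2018).

[18] M. J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," *Annals of Operations Research* 62 (1996) 233–252.

[19] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *Advances in Neural Information Processing Systems* 29 (2016).

[20] Y. Ye, M. J. Todd and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," *Mathematics of Operations Research* 19 (1994) 53–67.
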